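\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{Assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Strategies for Private Federated Learning, with Exact Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning with an untrusted server, clients add noise during local training and must decide how often to average their models. Bhaskar et al.\ (2025) argued that one local epoch per round is best, by minimizing an upper bound. We prove matching upper and lower bounds, and we widen the comparison from averaging schedules to all interactive protocols.

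For $k$ clients taking $T$ steps in $R$ rounds on smooth convex losses, the worst-case squared distance between the private and noiseless models is $\Theta(T-R+R/k)$ times the noise variance of one step. One local epoch therefore beats two by a factor $\Theta(k)$.

Our main result concerns smooth regularized objectives with $n$ records per client, gradient bound $C$ and Hessian $Q$ at the optimum. Put $U=C^2\ln(1/\delta)\tr(Q^{-1})/(2kn^2\epsilon^2)$. DP-SGD with one local epoch has excess risk $(2+o(1))U$, and no schedule certified by the moments accountant does better, even in a small neighborhood of a given dataset. When $\ln(1/\delta)\ll d\le\delta^{-o(1)}$ and $n\gg d\ln(1/\delta)/\epsilon^2$, the optimum over all $(\epsilon,\delta)$-private protocols is
\[
\bigl(1+\sqrt{\gamma(2-\gamma)}+o(1)\bigr)U,\qquad \gamma=\min\{1,\ln n/\ln(1/\delta)\}.
\]
It too is attained with one local step per round.
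\end{abstract}

\noindent\textbf{Keywords:} Differential Privacy $\cdot$ Federated Learning $\cdot$ Lower Bounds

\section{Introduction}

\emph{Federated learning} \cite{mcmahan} lets several data holders train one model without pooling their data. A group of clinics, for instance, can exchange model updates while each keeps its own patient files. Since the updates can still reveal individual records, each clinic randomizes them so that everything it sends is differentially private \cite{dr}. The privacy budget is fixed in advance, and the question is which training strategy gets the best model out of it.

Bhaskar, Srivastava, Vummintala, Manwani and Gujar \cite{source} study this question for PFL, which combines local DP-SGD \cite{abadi} with federated averaging. Their main result \cite[Theorem 2]{source} states that one local epoch per round is the performance-optimal strategy. The proof bounds the damage that noise causes in a round of $E$ epochs by a multiple of $E$, and notes that this bound is smallest at $E=1$. It gives no lower bound for other schedules, and the sum of the bounds over $T/E$ rounds does not depend on $E$. It also leaves open whether a protocol outside PFL does better.

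\subsection*{Our Contributions.}
\begin{itemize}
\item We find the worst-case cost of every averaging schedule, measured as in \cite{source} by the distance to the noiseless run. The answer is exact for one local epoch and tight up to an absolute constant otherwise (Theorem~\ref{thm:schedule}).
\item We show that one local epoch is optimal within PFL near every dataset, including the leading constant of the excess risk (Theorem~\ref{thm:main}(a)).
\item We determine the leading constant of the optimal excess risk over all fully interactive $(\epsilon,\delta)$-private protocols when $\ln d=o(\ln(1/\delta))$, and give a one-step-per-round protocol that attains it (Theorem~\ref{thm:main}(b,c)). For larger $d$ our bounds are within a factor of two.
\end{itemize}

\section{Related Work}

\begin{table}[h]
\centering\small
\caption{Optimality results for private training and private release}
\begin{tabular}{llll}
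\toprule
Reference & Competitors & Benchmark & Precision\\
\midrule
\cite{source} & schedules of PFL & worst case & upper bound only\\
\cite{lr,gao,salgia} & private federated algorithms & worst case & up to logarithms\\
\cite{auddy} & Gaussian-DP federated algorithms & worst case & up to logarithms\\
\cite{wei} & additive noise, one query & worst case & leading constant\\
This paper & all interactive protocols & near each dataset & leading constant\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Federated learning without a trusted server.}
Lowy and Razaviyayn \cite{lr}, Gao et al.\ \cite{gao} and Salgia et al.\ \cite{salgia} obtain minimax rates for convex losses. Auddy, Peng and Paul \cite{auddy} compare FedSGD, FedAvg and hybrid methods under smoothness and strong convexity assumptions close to ours. Their lower bound uses sample splitting across rounds and matches their algorithms up to logarithmic factors. These papers treat population quantities, and the first three allow more general losses. We study the empirical objective, which isolates the cost of privacy. Bounds that hide constants cannot rank two strategies with the same rate, so we need a finer analysis.

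\paragraph{Local steps.}
Local steps can turn noise into a bias that averaging does not remove. This observation underlies the lower bounds of Woodworth et al.\ \cite{woodworth} and Glasgow, Yuan and Ma \cite{glasgow}; see \cite{patel} for recent rates. Theorem~\ref{thm:schedule} uses the same effect with a different instance and criterion.

\paragraph{Private sums.}
Wei, Bienstock and Polychroniadou \cite{wei} show that Gaussian noise is asymptotically optimal among additive noise mechanisms in high dimension, for small $\delta$. The noise in our mechanism depends on the data. Its recursion over subsets is modeled on the sensitivity preprocessing of Cummings and Durfee \cite{cd}, applied here to densities. Our lower bounds use the correlation tests of the fingerprinting method \cite{buv}. Steinke and Ullman \cite{su} obtained the order $\ln(1/\delta)$ by repeating records. To reach the exact constant we replace a repeated record by a slowly rotating sequence.

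\section{Preliminaries}

We write $L=\ln(1/\delta)$ and $\|v\|_W^2=v^\top Wv$. Other norms are Euclidean or operator norms.

\subsection{Federated Learning}
We identify a record with its loss function $\ell:\RR^d\to\RR$. A \emph{blank} record is the zero function. Client $i\in[k]$ holds a list $D_i$ of $n$ records, and $D=(D_1,\dots,D_k)$. The objective is
\[
F_D(\theta)=\frac1{kn}\sum_{i=1}^k\sum_{\ell\in D_i}\ell(\theta)+\frac\lambda2\|\theta\|^2 .
\]
The clients' datasets need not resemble each other.

A \emph{protocol} is a finite sequence of public messages, called the transcript. Earlier messages determine who speaks next. Each message is a function of the earlier ones and of the speaker's own data and coins. Different parties have independent coins, and the server has no data. The last message is the model $\hat\theta$. The number and length of the messages are unrestricted.

\subsection{Differential Privacy}
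As in \cite{source}, we protect the addition or removal of a record. The size $n$ is public, so removal means blanking.

\begin{Definition}
Let $P_D$ be the law of the transcript. A protocol is \emph{$(\epsilon,\delta)$-private} if, whenever $D^-$ arises from $D$ by blanking one record, every event $O$ satisfies
\[
P_D(O)\le e^\epsilon P_{D^-}(O)+\delta\quad\text{and}\quad P_{D^-}(O)\le e^\epsilon P_D(O)+\delta .
\]
It is \emph{$\mu$-stable} if $\mathrm{KL}(P_D\|P_{D^-})\le\mu^2/2$ for all such pairs.
\end{Definition}

We use the same terms for mechanisms whose input $X$ is a list of vectors in the unit ball, with $0$ as the blank. We write $S(X)$ for the sum of these vectors.

\subsection{Differentially Private Stochastic Gradient Descent}
A step of DP-SGD samples each local record independently with probability $q$. It sums the sampled gradients, clipped to norm $C$, and adds $\mathcal N(0,\sigma^2C^2I)$. It then divides by $qn$, adds $\lambda\theta$, and descends along the result with step size $\alpha$.

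For $Z\sim\mathcal N(0,1)$ let
\[
\Lambda(Z)=1-q+qe^{Z/\sigma-1/(2\sigma^2)},\qquad \psi(a)=\ln\EE\Lambda(Z)^a .
\]
The \emph{moments accountant} \cite{abadi} certifies $T$ steps as $(\epsilon,\delta)$-private only if
\begin{equation}\label{eq:ma}
T\psi(a)\le(a-1)\epsilon-L\quad\text{for some }a>1 .
\end{equation}
For $q=1$ this condition is also sufficient, and $\psi(a)=a(a-1)/(2\sigma^2)$. In that case it holds for
\begin{equation}\label{eq:cal}
\sigma=\frac{\sqrt T}{\mu(\epsilon,\delta)},\qquad \mu(\epsilon,\delta)=\sqrt{2L+2\epsilon}-\sqrt{2L}\sim\frac{\epsilon}{\sqrt{2L}}\quad(\epsilon\le1,\ \delta\to0).
\end{equation}

\section{Analysis of Private Federated Learning}

\subsection{Private Federated Learning (PFL) and a Refinement}
PFL \cite{source} starts from $\theta^0=0$. In round $r\in[R]$, each client takes $E_r\ge1$ steps of DP-SGD from the global model and posts the result, and the server averages. Following \cite{source}, we call these steps local epochs. Their total is $T=\sum_rE_r$.

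\paragraph{Threat Model.} The adversary sees the whole transcript and may know all other records. There is no secure aggregation.

\medskip
Our main theorem uses two assumptions.

\begin{Assumption}[Losses]\label{as:loss}
The constants $C,H,M,\lambda>0$ are fixed. Every admissible record satisfies $\|\nabla\ell\|\le C$ and $0\preceq\nabla^2\ell\preceq HI$, and $\nabla^2\ell$ is $M$-Lipschitz. The linear losses $C\ip x\theta$ with $\|x\|\le1$ are admissible.
\end{Assumption}

The last condition is used only for lower bounds. It says that a record may have any gradient allowed by the clipping threshold.

\begin{Assumption}[Regime]\label{as:regime}
We consider a sequence of problems with $\epsilon\le1$, arbitrary $k\ge1$, and
\[
L\to\infty,\qquad \ln(1/\epsilon)=o(L),\qquad d/L\to\infty,\qquad n\epsilon^2/(dL)\to\infty .
\]
\end{Assumption}

Under these assumptions we set
\begin{equation}\label{eq:par}
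\nu=\frac{\sqrt{dL}}{\epsilon n\sqrt k},\qquad \alpha=\frac1{H+\lambda},\qquad T_0=\lceil\ln^2(1/\nu)\rceil,\qquad T=T_0^2 .
\end{equation}
Note that $\nu\to0$. Let $\mathrm{PFL}_1$ be PFL with $E_r=1$, $q=1$ and the noise \eqref{eq:cal}, returning the mean of the global models $\theta^{T_0},\dots,\theta^{T-1}$ as in \cite{pj}.

The protocol $\mathrm{PFL}_1^+$ (Algorithm~\ref{alg}) also communicates after every step. It spends almost all of its budget on one gradient. The later steps use gradient differences, whose small sensitivity is also exploited in \cite{diff2}.

\begin{algorithm}[h]
\caption{$\mathrm{PFL}_1^+$}\label{alg}
Use the parameters \eqref{eq:par}, $\eta=\nu^{1/4}$ and $\sigma_1=\sqrt T/\mu(\eta\epsilon,\delta/3)$.
\begin{enumerate}
\item Run PFL for $T$ rounds with $E_r=1$, $q=1$ and noise multiplier $\sigma_1$. Call the last model $\theta'$.
\item Client $i$ posts an estimate $Y_i$ of $\sum_{\ell\in D_i}\nabla\ell(\theta')/C$, using Lemma~\ref{lem:mech} with budget $((1-2\eta)\epsilon,\delta/3)$. Put $\hat g=\lambda\theta'+\frac C{kn}\sum_iY_i$.
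\item Starting from $\theta=\theta'$, repeat $T$ times: client $i$ posts
\[
\theta-\alpha\Bigl[\hat g+\lambda(\theta-\theta')+\frac1n\sum_{\ell\in D_i}\bigl(\nabla\ell(\theta)-\nabla\ell(\theta')\bigr)+\frac1n\mathcal N\bigl(0,\sigma_1^2H^2\|\theta-\theta'\|^2I\bigr)\Bigr],
\]
and the server sets $\theta$ to the average. Return the last $\theta$.
\end{enumerate}
\end{algorithm}

\subsection{Privacy Analysis}
Define the continuous nondecreasing function
\[
\kappa(\gamma)=1+\sqrt{\gamma(2-\gamma)}\quad(0\le\gamma\le1),\qquad \kappa(\gamma)=2\quad(\gamma\ge1).
\]

\begin{Lemma}\label{lem:mech}
Let $L\to\infty$, $\epsilon\le1$ and $\ln(1/\epsilon)=o(L)$. There is an $(\epsilon,\delta)$-private mechanism on lists of $n$ vectors in the unit ball whose output $Y$ satisfies, for every input $X$ and unit vector $w$,
\[
\EE Y=S(X),\qquad \EE\ip{Y-S(X)}w^2\le\Bigl(\kappa\bigl(\tfrac{\ln n}L\bigr)+o(1)\Bigr)\frac L{\epsilon^2},\qquad \EE\ip{Y-S(X)}w^4=O\Bigl(\frac{L^2}{\epsilon^4}\Bigr).
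\]
\end{Lemma}

The proof is in Appendix~\ref{app:mech}.

\begin{Claim}\label{cl:priv}
$\mathrm{PFL}_1$ and $\mathrm{PFL}_1^+$ are $(\epsilon,\delta)$-private.
\end{Claim}
\begin{proof}
For $\mathrm{PFL}_1$ this is \eqref{eq:cal}. In Step 3 of $\mathrm{PFL}_1^+$, a record contributes a vector of norm at most $H\|\theta-\theta'\|$, and this bound is public. Hence \eqref{eq:cal} makes each of Steps 1 and 3 $(\eta\epsilon,\delta/3)$-private. The three budgets add up to $(\epsilon,\delta)$.
\end{proof}

\begin{Claim}\label{cl:stable}
If \eqref{eq:ma} holds, then PFL is $(\epsilon/\sqrt{2L})$-stable, for every schedule, choice of step sizes and output rule.
\end{Claim}
\begin{proof}
Chen \cite[Theorem 1]{chen} shows that $a\mapsto a^{-1}\ln\EE e^{af(Z)}$ is convex whenever $f$ is convex and these moments are finite. Take $f=\ln\Lambda$. Since $\psi(1)=0$, we get
\[
\EE[\Lambda\ln\Lambda]=\psi'(1)\le\frac{\psi(a)}{a(a-1)} .
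\]
Condition on the past and on which other records are sampled. The two laws of one local step are then a common post-processing of $(1-q)\mathcal N(0,1)+q\mathcal N(1/\sigma,1)$ and $\mathcal N(0,1)$, whose divergence is $\EE[\Lambda\ln\Lambda]$. By joint convexity and the chain rule, the divergence between the transcripts is at most
\[
\frac{T\psi(a)}{a(a-1)}\le\frac{(a-1)\epsilon-L}{(a-1)^2}\le\frac{\epsilon^2}{4L}.\qedhere
\]
\end{proof}

\subsection{Effect of the Number of Local Epochs}

\paragraph{Comparing schedules.}
We first use the criterion of \cite{source}. Neither assumption above is needed here. Take $\lambda=0$, $q=1$ and any $\alpha,T$. Let $\tilde\theta$ and $\theta$ be the last global models of PFL with and without noise, under the same schedule. Define
\[
\mathrm{Dev}(E_1,\dots,E_R)=\sup_D\EE\|\tilde\theta-\theta\|^2,
\]
where $D$ ranges over datasets of convex, $C$-Lipschitz losses with $(1/\alpha)$-Lipschitz gradients. The noise in one local step has mean squared norm $s^2$, where $s=\alpha\sigma C\sqrt d/n$.

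\begin{Theorem}\label{thm:schedule}
Let $d\ge2$ and $\sigma\sqrt d\le n$, and put $V=T-R+R/k$. There is an absolute constant $c_0>0$ such that every schedule satisfies
\[
\max\{T/k,\;c_0V\}\,s^2\le\mathrm{Dev}(E_1,\dots,E_R)\le Vs^2 .
\]
The lower bound holds even when all records are identical.
\end{Theorem}

Thus $E_r=1$ attains the minimum, which is exactly $Ts^2/k$. If every $E_r\ge2$, the deviation is $\Theta(Ts^2)$. The proof is in Appendix~\ref{app:schedule}.

\paragraph{Comparing all protocols.}
A general protocol has no noiseless counterpart, so we compare it with the limit of non-private training, the minimizer $\theta_D^*$ of $F_D$. A protocol could be perfect on one dataset by ignoring its input. We therefore evaluate it on a small neighborhood. Put
\[
m=\Bigl\lfloor n\big/\min\bigl\{L,\sqrt{n\epsilon^2/(dL)}\bigr\}\Bigr\rfloor .
\]
Then $m=o(n)$, $m\epsilon^2/(dL)\to\infty$ and $\ln(n/m)=o(L)$.

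\begin{Definition}
The \emph{degradation} of a protocol on $D$ is $\Delta(D)=\EE F_D(\hat\theta)-F_D(\theta_D^*)$. Its \emph{local degradation} $\Delta^{\rm loc}(D)$ is the supremum of $\Delta(D')$ over all $D'$ that differ from $D$ in at most $m$ records per client.
\end{Definition}

\begin{Theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{as:loss} and~\ref{as:regime} hold, and put
\[
Q_D=\nabla^2F_D(\theta_D^*),\qquad U_D=\frac{C^2L\,\tr(Q_D^{-1})}{2kn^2\epsilon^2}.
\]
The following statements hold uniformly in $D$.
\begin{enumerate}
\item[(a)] $\mathrm{PFL}_1$ has $\Delta^{\rm loc}(D)=(2+o(1))U_D$. Every version of PFL that satisfies \eqref{eq:ma} has $\Delta^{\rm loc}(D)\ge(2-o(1))U_D$, whatever its number of steps, schedule, sampling rate, step sizes and output rule.
\item[(b)] Every $(\epsilon,\delta)$-private protocol, even one designed for $D$, has
\[
\Delta^{\rm loc}(D)\ge\Bigl(\kappa\bigl(\tfrac{\ln(n/d)}L\bigr)-o(1)\Bigr)U_D .
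\]
\item[(c)] $\mathrm{PFL}_1^+$ has $\Delta^{\rm loc}(D)\le\bigl(\kappa(\tfrac{\ln n}L)+o(1)\bigr)U_D$.
\end{enumerate}
In particular, if $\ln d=o(L)$, then the least local degradation of any $(\epsilon,\delta)$-private protocol is $(\kappa(\ln n/L)+o(1))U_D$, and $\mathrm{PFL}_1^+$ attains it at every $D$.
\end{Theorem}

The proof is in Appendix~\ref{app:main}; we outline it here. Near a fixed dataset, training is equivalent to estimating a sum of gradients in the norm $\|\cdot\|_{Q_D^{-1}}$. Independent inputs stay independent given a public transcript, so the clients' errors add up however much they interact. It remains to find the error of one private sum. Lemma~\ref{lem:mech} gives the upper bound. For the lower bound we insert records whose direction rotates slowly. The mechanism cannot predict the directions still to come, and this discounts each additive $\delta$ in the group privacy argument. Both bounds lead to the equation
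\[
t^2+(t-t_0)^2=2L,\qquad t_0^2=2\gamma L\quad(\gamma\le1),
\]
where $t/\epsilon$ is the noise level. Its larger root satisfies $t^2=\kappa(\gamma)L$.

\subsection{Effect of the Number of Clients}
For fixed $n$ and $Q_D$, the optimal degradation is asymptotically proportional to $1/k$, with no restriction on $k$. Theorem~\ref{thm:schedule} shows that the benefit of more clients depends on the schedule. In the worst case, PFL keeps a noise reduction of order $k$ if and only if $T-R=O(T/k)$. With two local epochs per round, the worst-case deviation does not vanish as $k\to\infty$. The convergence to the non-private model asserted in \cite{source} therefore needs a condition on the schedule.

\section{Observations}
\begin{table}[h]
\centering
\caption{Limit of $\Delta^{\rm loc}/U_D$ when $\ln d=o(L)$, computed from Theorem~\ref{thm:main}}
\begin{tabular}{lccccc}
\toprule
$\delta$ & $n^{-1}$ & $n^{-2}$ & $n^{-4}$ & $n^{-10}$ & $n^{-\omega(1)}$\\
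\midrule
Best version of PFL & 2 & 2 & 2 & 2 & 2\\
Best protocol & 2 & 1.866 & 1.661 & 1.436 & 1\\
\bottomrule
\end{tabular}
\end{table}
\begin{itemize}
\item \textbf{One local epoch is never far from optimal.} Since $\kappa\ge1$, no protocol improves on $\mathrm{PFL}_1$ by more than a factor $2+o(1)$ anywhere in the regime of Assumption~\ref{as:regime}.
\item \textbf{The remaining gain is information-theoretic.} The mechanism of Lemma~\ref{lem:mech} is defined through all subsets of a client's data. We do not give an efficient implementation.
\item \textbf{Scope.} Theorem~\ref{thm:main} is asymptotic and concerns empirical risk with many more records than parameters. It does not cover the non-convex networks tested in \cite{source}, and we report no experiments.
\end{itemize}

\section{Conclusion}
For smooth convex losses, one local epoch per round is the best schedule of PFL, by a worst-case factor of order $k$ over any larger fixed number of epochs. With a modified noise distribution, one step per round is optimal among all private protocols for regularized objectives, leading constant included, when $\ln d=o(L)$. If $\ln d$ is of order $L$ or larger, parts (b) and (c) of Theorem~\ref{thm:main} can differ, and the exact constant remains open.

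\appendix

\section{Proof of Theorem~\ref{thm:schedule}}\label{app:schedule}

\paragraph{Upper bound.}
Clipping is inactive, and a gradient step of size $\alpha$ on a convex $(1/\alpha)$-smooth function is nonexpansive. Compare the noisy and noiseless runs in round $r$. Each of the first $E_r-1$ steps adds at most $s^2$ to a client's mean squared deviation. The last gradient map adds nothing. Averaging over clients adds nothing by Jensen's inequality, and the averaged last noise adds $s^2/k$. Summing over rounds gives $Vs^2$. The same bound holds for each client's deviation just before any local step.

\paragraph{Lower bound.}
With blank records the deviation is exactly $Ts^2/k$. If $R/k\ge V/2$, this is at least $Vs^2/2$ and we are done. So assume $T-R\ge V/2$. Then $T>R$ and $V\ge1$.

Write $\theta=(u,y)\in\RR\times\RR^{d-1}$, and put
\[
c=\frac1{24\sqrt V},\qquad \mathcal K=\{(u,y):\|y\|\le cu\}.
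\]
Let every record be the Moreau envelope, with parameter $\alpha$, of $C\dist(\cdot,\mathcal K)$. This function is convex, $C$-Lipschitz and $(1/\alpha)$-smooth. Its gradient step moves $\theta$ toward its projection on $\mathcal K$, by the distance $\min\{\alpha C,\dist(\theta,\mathcal K)\}$. The unit direction of the move lies in the dual cone $\{u\ge c\|y\|\}$, so its first coordinate is at least $c/\sqrt{1+c^2}$. In particular, gradient steps never decrease $u$. The noiseless run stays at $0$.

Consider a client just before one of the $T-R$ steps that do not begin a round. Its model has just received fresh Gaussian noise. Anderson's inequality and the Paley--Zygmund inequality give
\[
\PP(\|y\|\ge s/4)\ge\PP\bigl(\chi^2_{d-1}\ge(d-1)/8\bigr)\ge(7/8)^2/3\ge1/4 .
\]
The upper bound gives $\EE u^2\le Vs^2$, so $\PP(cu>s/8)\le1/9$. Hence, with probability at least $1/8$,
\[
\dist(\theta,\mathcal K)\ge\frac{\|y\|-cu}{\sqrt{1+c^2}}\ge\frac s{8\sqrt{1+c^2}} .
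\]
Since $s\le\alpha C$, the gradient step then raises $u$ by at least $cs/(8(1+c^2))\ge cs/9$. Noise and averaging preserve the expected mean of $u$ over clients. The final model therefore has $\EE u\ge(T-R)cs/72\ge s\sqrt V/3456$. Squaring finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:mech}}\label{app:mech}

Discard the blanks, and regard $X$ as a multiset of at most $n$ vectors. Assume $L\ge24$, and put
\[
\beta=\epsilon/L,\qquad \epsilon_0=\epsilon-12\beta,\qquad b=\sqrt{2\ln(1/\beta)},\qquad t_0=\sqrt{2\ln(2n)}+b+1,\qquad L'=\ln(2/\delta)+1 .
\]
Then $t_0=\sqrt{2\ln n}+o(\sqrt L)$. If $t_0^2>2L'$, then $\kappa(\ln n/L)=2-o(1)$, and Gaussian noise calibrated by \eqref{eq:cal} with $T=1$ proves the lemma. Otherwise let $t\ge t_0$ solve
\begin{equation}\label{eq:t}
t^2+(t-t_0)^2=2L',
\end{equation}
and put $\sigma=t/\epsilon_0\ge1$. Since $t^2=\kappa(t_0^2/(2L'))L'$, we have $\sigma^2=(\kappa(\ln n/L)+o(1))L/\epsilon^2$.

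\paragraph{Step 1: construction.}
Let $p_X$ be the density of $\mathcal N(S(X),\sigma^2I)$. For $x\in X$ put $r_{X,x}(y)=\frac\delta2p_X(y-\sigma tx)$. Define $f_\emptyset=p_\emptyset$ and, pointwise in $y$,
\[
f_X=\min\Bigl\{p_X,\ \min_{x\in X}\bigl(e^{\epsilon_0}f_{X-x}+r_{X,x}\bigr)\Bigr\},
\]
\[
\bar f_X=\max_{X'\subseteq X}e^{-\epsilon_0|X\setminus X'|}f_{X'},\qquad
\bar p_X=\max_{X'\subseteq X}e^{-\epsilon_0|X\setminus X'|}p_{X'} .
\]
For every $x\in X$,
\begin{equation}\label{eq:two}
e^{-\epsilon_0}\bar f_{X-x}(y)\le\bar f_X(y)\le e^{\epsilon_0}\bar f_{X-x}(y)+\tfrac\delta2\,\bar p_X(y-\sigma tx).
\end{equation}
Indeed, the terms of $\bar f_X$ with $X'\subseteq X-x$ have maximum $e^{-\epsilon_0}\bar f_{X-x}$. For the other terms, use $f_{X'}\le e^{\epsilon_0}f_{X'-x}+r_{X',x}$.

\paragraph{Step 2: typical outputs are unchanged.}
Fix $X$. Write $g=(y-S(X))/\sigma$ and
\[
\mathcal P_a=\{g:|\ip gx|\le a\text{ for all }x\in X\}.
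\]
We claim that $f_X(y)=p_X(y)$ when $g\in\mathcal P_{t_0}$.

Unrolling the recursion shows that $f_X$ is the minimum, over all deletion sequences $X_0=X$, $X_i=X_{i-1}-x_i$ of any length $j\ge0$, of
\begin{equation}\label{eq:path}
e^{j\epsilon_0}p_{X_j}+\sum_{i=1}^je^{(i-1)\epsilon_0}r_{X_{i-1},x_i}.
\end{equation}
Fix a sequence. Put $A_i=\ln(e^{i\epsilon_0}p_{X_i}(y)/p_X(y))$ and
\[
Z_i=\Bigl\langle g+\frac1\sigma\sum_{l<i}x_l,\ x_i\Bigr\rangle+\frac1{2\sigma}\le t_0+\frac{i-1/2}\sigma .
\]
Then $A_0=0$ and $A_i-A_{i-1}\ge(t-Z_i)/\sigma$. If all $Z_i\le t$, the first term of \eqref{eq:path} is at least $p_X(y)$.

Otherwise, let $i$ be the first index with $Z_i>t$. The earlier increments of $A$ are nonnegative, and $t-t_0-(l-\frac12)/\sigma<0$ for all $l\ge i$. Hence
\[
A_{i-1}\ge\frac1\sigma\sum_{l\ge1}\Bigl(t-t_0-\frac{l-1/2}\sigma\Bigr)_+\ge\frac{(t-t_0)^2}2-\frac1{8\sigma^2}.
\]
For the last inequality, sum up to the integer nearest to $\sigma(t-t_0)$. The $i$th term of the sum in \eqref{eq:path} equals
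\[
\tfrac\delta2\,p_X(y)\exp\Bigl(A_{i-1}+tZ_i-\frac{\epsilon_0}2-\frac{t^2\|x_i\|^2}2\Bigr)\ge\tfrac\delta2\,p_X(y)\exp\Bigl(\frac{(t-t_0)^2+t^2}2-1\Bigr).
\]
By \eqref{eq:t} the right side is $p_X(y)$. This proves the claim.

\paragraph{Step 3: the changes have little mass.}
Let $X'\subseteq X$, $v=S(X\setminus X')/\sigma$ and $g_0\in\mathcal P_{t_0}$. Then $-\ip{g_0}v\le\epsilon_0|X\setminus X'|$, so
\[
e^{-\epsilon_0|X\setminus X'|}\,\frac{p_{X'}(y)}{p_X(y)}\le e^{-\ip{g-g_0}v-\|v\|^2/2}\le e^{\|g-g_0\|^2/2}.
\]
Thus $f_X\le\bar f_X\le\bar p_X\le p_X\exp(\dist(g,\mathcal P_{t_0})^2/2)$. Together with Step 2, this shows that both $|\bar f_X-p_X|$ and $|\bar p_X-p_X|$ are at most $p_X\Psi(g)$, where
\[
\Psi(g)=\mathbf 1\{g\notin\mathcal P_{t_0}\}\,e^{\dist(g,\mathcal P_{t_0})^2/2}.
\]

Let $G\sim\mathcal N(0,I)$, and let $\Gamma$ be the distance from $G$ to $\mathcal P_{\sqrt{2\ln(2n)}}$. This set has Gaussian measure at least $1/2$ by a union bound. Gaussian isoperimetry \cite{borell} therefore gives $\PP(\Gamma>z)\le\PP(\mathcal N(0,1)>z)$ for $z\ge0$. The set $\mathcal P_{t_0}$ contains its $(b+1)$-neighborhood. So for $\|w\|\le1$,
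\[
\Psi(G+w)\le\mathbf 1\{\Gamma>b\}\,e^{(\Gamma-b)^2/2},
\]
and consequently
\[
\EE\bigl[e^{\ip Gw}\Psi(G)\bigr]=e^{\|w\|^2/2}\,\EE\Psi(G+w)\le\sqrt{\frac e{2\pi}}\int_b^\infty e^{(z-b)^2/2-z^2/2}\,dz\le e^{-b^2/2}=\beta .
\]
It follows that
\begin{equation}\label{eq:mass}
\int\cosh\ip gw\,|\bar f_X-p_X|\,dy\le\beta\quad(\|w\|\le1),\qquad \int\bar p_X\,dy\le1+\beta .
\end{equation}

\paragraph{Step 4: centering and normalization.}
For unit $w$, \eqref{eq:mass} gives $|\int\ip gw\bar f_X|\le\beta$ and $\int|\ip gw|\bar f_X\ge\sqrt{2/\pi}-\beta>1/2$. So the strictly convex function
\[
v\mapsto\int\bigl(\ip vg+2\beta\ln\cosh\ip vg\bigr)\bar f_X\,dy
\]
tends to infinity with $\|v\|$. Let $v_X$ be its minimizer. The mechanism draws $Y$ from the density
\[
\pi_X\propto\bigl(1+2\beta\tanh\ip{v_X}g\bigr)\bar f_X .
\]
The first-order condition for $v_X$ says exactly that $\EE Y=S(X)$.

Since $|\int\bar f_X-1|\le\beta\le1/24$, we have $e^{-6\beta}\bar f_X\le\pi_X\le e^{6\beta}\bar f_X$. Integrating \eqref{eq:two} over an event now gives privacy in both directions, with parameters
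\[
\epsilon_0+12\beta=\epsilon\qquad\text{and}\qquad e^{6\beta}(1+\beta)\delta/2\le\delta .
\]
Finally, $z^2\le2\cosh z$ and $z^4\le24\cosh z$. So under $\pi_X$, \eqref{eq:mass} gives $\EE\ip gw^2\le e^{6\beta}(1+2\beta)=1+o(1)$ and $\EE\ip gw^4\le6$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $F,\theta^*,Q,U$ for $F_D,\theta_D^*,Q_D,U_D$. Implied constants may depend on $C,H,M,\lambda$. Since $\lambda I\preceq Q\preceq(H+\lambda)I$, we have $U=\Theta(\nu^2)$.

If $D'$ differs from $D$ in at most $m$ records per client, then
\begin{equation}\label{eq:near}
\|\theta_{D'}^*-\theta^*\|\le r:=\frac{2Cm}{\lambda n}=o(1),\qquad \sup_\theta\|\nabla^2F_{D'}(\theta)-\nabla^2F(\theta)\|\le\frac{Hm}n=o(1).
\end{equation}
Hence $U_{D'}=(1+o(1))U$. For the upper bounds it is therefore enough to estimate $\Delta(D)$ uniformly in $D$.

\subsection{Upper bounds}
Suppose that $\hat\theta=\theta^*-Q^{-1}\zeta+\xi$, where $\EE\|\zeta\|^4=O(\nu^4)$ and $\EE\|\xi\|^2=o(\nu^2)$. Taylor's theorem gives
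\[
F(\hat\theta)-F(\theta^*)=\tfrac12\|\zeta\|_{Q^{-1}}^2+O\bigl(\|\zeta\|^3+\|\zeta\|\|\xi\|+\|\xi\|^2\bigr),
\]
and so
\begin{equation}\label{eq:taylor}
\Delta(D)=\tfrac12\EE\|\zeta\|_{Q^{-1}}^2+o(\nu^2).
\end{equation}

\paragraph{The protocol $\mathrm{PFL}_1$.}
The global models satisfy $\theta^{t+1}=\theta^t-\alpha(\nabla F(\theta^t)+\zeta_t)$, with independent $\zeta_t\sim\mathcal N(0,\frac{\sigma^2C^2}{kn^2}I)$. Here $\EE\|\zeta_t\|^2=O(T\nu^2)$. The gradient map contracts distances by the factor $1-\alpha\lambda$. For a fixed vector $a$ and a centered Gaussian vector $G$, expanding the square gives $\EE\|a+G\|^4\le(\|a\|^2+3\EE\|G\|^2)^2$. By Minkowski's inequality, $a_t=(\EE\|\theta^t-\theta^*\|^4)^{1/2}$ therefore satisfies
\begin{equation}\label{eq:rec}
a_{t+1}\le(1-\alpha\lambda)^2a_t+3\alpha^2\EE\|\zeta_t\|^2 .
\end{equation}
Since $\|\theta^*\|\le C/\lambda$, we get $a_t=O(T\nu^2)$ for $t\ge T_0$.

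Let $\zeta$ be the mean of $\zeta_{T_0},\dots,\zeta_{T-1}$. Average the updates over these times, and use $\nabla F(\theta)=Q(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$. This gives
\[
Q(\hat\theta-\theta^*)=-\zeta+\frac{\theta^{T_0}-\theta^T}{\alpha(T-T_0)}+O\Bigl(\frac1{T-T_0}\sum_{t=T_0}^{T-1}\|\theta^t-\theta^*\|^2\Bigr).
\]
The last two terms have mean square $O(\nu^2/T+T^2\nu^4)=o(\nu^2)$. By \eqref{eq:cal}, $\zeta$ is Gaussian with covariance $(2+o(1))\frac{C^2L}{kn^2\epsilon^2}I$. Now \eqref{eq:taylor} gives $\Delta(D)=(2+o(1))U$, the first half of (a).

\paragraph{The protocol $\mathrm{PFL}_1^+$.}
Put $\chi=T\nu^2/\eta^2=T\nu^{3/2}$. By \eqref{eq:rec}, $\EE\|\theta'-\theta^*\|^2=O(\chi)$. Let $\zeta=\hat g-\nabla F(\theta')$. Given $\theta'$, it is a sum of $k$ independent centered vectors. Lemma~\ref{lem:mech}, applied in an eigenbasis of $Q$, yields
\[
\tfrac12\EE\|\zeta\|_{Q^{-1}}^2\le\bigl(\kappa(\ln n/L)+o(1)\bigr)U,\qquad \EE\|\zeta\|^4\le d\sum_{j=1}^d\EE\zeta_j^4=O(\nu^4).
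\]
Let $\theta^\circ$ solve $\nabla F(\theta^\circ)=-\zeta$. Then $\|\theta^\circ-\theta^*\|\le\|\zeta\|/\lambda$ and $\theta^\circ=\theta^*-Q^{-1}\zeta+O(\|\zeta\|^2)$.

A round of Step 3 applies the contraction $\theta\mapsto\theta-\alpha(\nabla F(\theta)+\zeta)$, whose fixed point is $\theta^\circ$. It then adds centered noise with conditional mean square $O(\chi)\|\theta-\theta'\|^2$. Let $e_t$ be the mean squared distance to $\theta^\circ$ after $t$ such rounds. Then $e_0=O(\chi)$, and since $\chi\to0$,
\[
e_{t+1}\le(1-\alpha\lambda)^2e_t+O(\chi)(e_t+e_0)\le(1-\alpha\lambda)e_t+O(\chi^2).
\]
Thus $e_T=O(\chi^2)=O(T^2\nu^3)=o(\nu^2)$, and \eqref{eq:taylor} proves (c).

\subsection{Lower bounds for one sum}
Put $W=Q^{-1}/\tr Q^{-1}$. Then $\tr W=1$ and $\|W\|=O(1/d)=o(1/L)$. In the next two lemmas, $X$ is a list of $m$ vectors in the unit ball, $Y$ is the output of a mechanism, and $e=Y-S(X)$ is its error.

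\begin{Lemma}\label{lem:kl}
There is a prior on $X$ under which every $\mu$-stable mechanism satisfies
\[
(\EE\|e\|_W^2)^{1/2}\ge\frac{1-\mu}{\mu+\sqrt{d/m}} .
\]
\end{Lemma}
\begin{proof}
Work in an eigenbasis of $W$. Let $x_j=W^{1/2}\xi_j$, with $\xi_j$ independent and uniform on $\{\pm1\}^d$. Then $\|x_j\|=1$. Comparing with the input in which $x_j$ is blank shows that $I(\xi_j;Y\mid X_{-j})\le\mu^2/2$.

By superadditivity and Pinsker's inequality, a law on $\{\pm1\}^d$ with mean $v$ has divergence at least $\|v\|^2/2$ from the uniform law. Hence $\EE\|\EE[\xi_j\mid Y,X_{-j}]\|^2\le\mu^2$.

Let $A=(\EE\|e\|_W^2)^{1/2}$, which we may assume is finite. The vector $e+x_j$ is a function of $(Y,X_{-j})$. So Cauchy--Schwarz gives
\[
1+\EE\ip{W^{1/2}e}{\xi_j}=\EE\ip{W^{1/2}(e+x_j)}{\xi_j}\le\mu(A+1).
\]
Average over $j$ and use $\EE\|\frac1m\sum_j\xi_j\|^2=d/m$. This gives $1-A\sqrt{d/m}\le\mu(A+1)$.
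\end{proof}

\begin{Lemma}\label{lem:rot}
There is a prior on $X$ under which every $(\epsilon,\delta)$-private mechanism satisfies
\[
\EE\|e\|_W^2\ge\Bigl(\kappa\bigl(\tfrac{\ln(m/d)}L\bigr)-o(1)\Bigr)\frac L{\epsilon^2}.
\]
\end{Lemma}
\begin{proof}
By passing to subsequences, we may assume that $\ln(m/d)/L\to\gamma\in[0,\infty]$. Fix $0<b<\sqrt{\kappa(\gamma)}$ and $\rho\in(0,1)$. It suffices to construct a prior that eventually forces $\EE\|e\|_W^2>\rho^8b^2L/\epsilon^2$.

Choose $a\in[0,b)$ such that
\begin{equation}\label{eq:ab}
b^2+(b-a)^2<2,\qquad\text{and either $a=0$ or $a^2<2\gamma$.}
\end{equation}
If $\gamma=0$, take $a=0$. Otherwise take $a$ slightly below $\min\{b,a_0\}$, where $a_0=\sqrt{2\min\{\gamma,1\}}$. This works because $\sqrt{\kappa(\gamma)}\in[a_0,\sqrt2]$ is the larger root of $x^2+(x-a_0)^2=2$. Put
\[
\tau=b\sqrt L,\qquad t_0=a\sqrt L,\qquad s=\rho\tau/\epsilon,\qquad J=\lceil2/(1-\rho)^2\rceil .
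\]
Implied constants in this proof may also depend on $a,b,\rho$.

\emph{Step 1: the prior.}
Let $\mathbf e_0,\dots,\mathbf e_J$ be the standard basis of $\RR^{J+1}$. Define unit vectors and multiplicities by
\[
w_0=\mathbf e_0,\qquad w_j=\rho w_{j-1}+\sqrt{1-\rho^2}\,\mathbf e_j,
\]
\[
h_j=\lceil(1-\rho)\tau s\rceil\quad(j<J),\qquad h_J=\lceil(\tau-t_0)s\rceil .
\]
Let $N=\sum_jh_j=O(s\sqrt L)=O(L/\epsilon)$. Put $v=\sum_jh_jw_j$, $u=t_0w_J$ and
\[
z=\tau\Bigl(w_J+(1-\rho)\sum_{j<J}w_j\Bigr)=\tau\bigl(1,\sqrt{1-\rho^2},\dots,\sqrt{1-\rho^2}\bigr).
\]
The last equality follows by summing $w_j-\rho w_{j-1}$ over $j$. All coordinates of $w_J$ are positive constants. Therefore
\begin{equation}\label{eq:coord}
v_l\ge s(z_l-u_l),\qquad z_l-u_l\ge(\tau-t_0)w_{J,l}=\Omega(\sqrt L)\qquad(0\le l\le J).
\end{equation}

To generate a \emph{block}, draw independent $\xi_0,\dots,\xi_J\sim\mathcal N(0,I_d)$. Let $x_j$ be the projection onto the unit ball of $\rho W^{1/2}\sum_lw_{j,l}\xi_l$. Note that $x_j$ depends only on $\xi_0,\dots,\xi_j$. The block lists $h_0$ copies of $x_0$, then $h_1$ copies of $x_1$, and so on. The input $X$ consists of $K=\lfloor m/N\rfloor$ independent blocks, padded with blanks.

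For a given block, let $S'$ be the sum of the other blocks. Call the block \emph{detected} if
\[
\ip{Y-S'}{W^{1/2}\xi_l}>z_l\|Y-S'\|_W\qquad\text{for all }0\le l\le J .
\]

\emph{Step 2: privacy makes detection rare.}
Fix a block. Let $p_i$ be the probability that it is detected when the mechanism receives only its first $i$ records, the rest of the block being blank. Put $B_j=\frac12\sum_{l>j}z_l^2$. For $i=0$ the output is independent of all the $\xi_l$, so the Gaussian tail bound gives $p_0\le e^{-B_{-1}}$.

Suppose that record $i$ is a copy of $x_j$. Condition on the other blocks and on $\xi_0,\dots,\xi_j$. This fixes the two adjacent inputs that define $p_{i-1}$ and $p_i$. For a fixed output, the probability of detection over $\xi_{j+1},\dots,\xi_J$ lies in $[0,e^{-B_j}]$. Applying privacy to this bounded function of the output gives
\begin{equation}\label{eq:hybrid}
p_i\le e^\epsilon p_{i-1}+\delta e^{-B_j}.
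\end{equation}
For $0\le j\le J$ we have $B_j=(J-j)\tau^2(1-\rho^2)/2$. Since $\epsilon s=\rho\tau$,
\[
\epsilon\sum_{l\ge j}h_l-B_j\le\tau(\tau-t_0)-\tfrac12(J-j)(1-\rho)^2\tau^2+J+1 .
\]
Also $B_{-1}=B_0+\tau^2/2$ and $J(1-\rho)^2\ge2$. Iterating \eqref{eq:hybrid} therefore gives
\[
p_N\le e^{J+1}e^{\tau(\tau-t_0)}\bigl(e^{-3\tau^2/2}+N\delta\bigr).
\]
Now $\tau(\tau-t_0)+t_0^2/2=\frac12(b^2+(b-a)^2)L$. This is at most $\tau^2$, and by \eqref{eq:ab} it is at most $(1-\Omega(1))L$. Since $\ln N=o(L)$,
\begin{equation}\label{eq:rare}
p_N\le e^{-t_0^2/2-\Omega(L)} .
\end{equation}

\emph{Step 3: two properties of the blocks.}
Put $\vartheta=(L\|W\|)^{1/4}=o(1)$. Call a block \emph{regular} if the matrix $(\xi_l^\top W\xi_{l'})_{l,l'}$ is within $\vartheta$ of the identity in operator norm. Since $\|W\|_F^2\le\|W\|$, the Hanson--Wright inequality \cite{rv} says that an entry deviates from its mean by more than $x\le1$ with probability at most $2e^{-cx^2/\|W\|}$, for an absolute $c>0$. So a block is irregular with probability $e^{-\omega(L)}$.

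In a regular block the projections are eventually inactive, because $\rho^2(1+\vartheta)\le1$. Its sum $S''$ then satisfies
\begin{equation}\label{eq:regular}
\ip{S''}{W^{1/2}\xi_l}\ge\rho v_l-\vartheta N=\rho v_l-o(s\sqrt L),\qquad \|S''\|_W\le\|W\|^{1/2}N=o(s).
\end{equation}

Call a block \emph{aligned} with $y\in\RR^d$ if $\ip y{W^{1/2}\xi_l}\ge u_l\|y\|_W$ for all $l$. Every block is aligned with $0$. For fixed $y\ne0$, alignment has probability
\[
p_*=\prod_l\PP(\mathcal N(0,1)\ge u_l)=e^{-t_0^2/2-o(L)} .
\]
We claim that with probability $1-o(1)$, for every $y$ simultaneously, at least $Kp_*/2$ blocks are aligned with $y$.

We use the relative Vapnik--Chervonenkis inequality \cite{ast}. For $K$ independent samples from $P$, with empirical measure $P_K$, and a class of sets with growth function $\mathcal G$, it states that
\[
\PP\bigl(\exists A:\ P(A)-P_K(A)>x\sqrt{P(A)}\bigr)\le4\,\mathcal G(2K)\,e^{-Kx^2/4}.
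\]
Our sets are products of $J+1$ halfspaces of $\RR^d$. Taking $x=\sqrt{p_*}/2$ bounds the failure probability by
\[
4\Bigl(\frac{2eK}{d+1}\Bigr)^{(d+1)(J+1)}e^{-Kp_*/16}.
\]
This tends to zero provided that $Kp_*/(d\ln(e/p_*))\to\infty$. If $a=0$, then $p_*$ is constant and $K/d\to\infty$. If $a>0$, then $Kp_*/d\ge e^{\Omega(L)}$ by \eqref{eq:ab}. The claim follows in both cases.

\emph{Step 4: accuracy makes detection frequent.}
Suppose that $\EE\|e\|_W^2\le\rho^6s^2=\rho^8b^2L/\epsilon^2$. By Markov's inequality, $\|e\|_W\le\rho^2s$ with probability at least $1-\rho^2$. On this event, consider a regular block that is aligned with $e$. We have $Y-S'=e+S''$. So \eqref{eq:coord} and \eqref{eq:regular} give, for every $l$,
\[
\ip{Y-S'}{W^{1/2}\xi_l}-z_l\|Y-S'\|_W\ge(z_l-u_l)\bigl(\rho s-\|e\|_W\bigr)-o(s\sqrt L)>0 .
\]
The block is therefore detected. By Step 3, the expected fraction of detected blocks is at least
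\[
(1-\rho^2-o(1))\,p_*/2-e^{-\omega(L)}=e^{-t_0^2/2-o(L)} .
\]
This contradicts \eqref{eq:rare}, which holds for every block.
\end{proof}

\subsection{From one sum to interactive training}
Fix a protocol. Draw independent lists $X_1,\dots,X_k$ from the prior of Lemma~\ref{lem:kl} for part (a), or of Lemma~\ref{lem:rot} for part (b). Form $D'$ by replacing the first $m$ records of client $i$ with the linear losses $C\ip x\theta$, $x\in X_i$. Let $F_0$ be the objective with all these positions blank; it does not depend on the $X_i$. With $S_i=S(X_i)$ and $S=\sum_iS_i$,
\[
\nabla F_{D'}=\nabla F_0+\frac C{kn}S .
\]

\paragraph{From models to sums.}
Let $r$ be as in \eqref{eq:near}, and put $r'=r(1+\sqrt{(H+\lambda)/\lambda})$. An output farther than $r'$ from $\theta^*$ has excess risk on $D'$ at least
\[
\tfrac\lambda2(r'-r)^2=\tfrac{H+\lambda}2r^2\ge F_{D'}(\theta^*)-F_{D'}(\theta_{D'}^*).
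\]
Replacing such an output by $\theta^*$ is post-processing and cannot hurt. So we may assume $\|\hat\theta-\theta^*\|\le r'$. On this ball, $\nabla^2F_{D'}=Q+o(1)$ in operator norm. Put $\hat S=-\frac{kn}C\nabla F_0(\hat\theta)$, which is a function of the transcript. Then
\begin{equation}\label{eq:reduce}
F_{D'}(\hat\theta)-F_{D'}(\theta_{D'}^*)=\frac{1+o(1)}2\|\nabla F_{D'}(\hat\theta)\|_{Q^{-1}}^2=(1+o(1))\frac{C^2\tr Q^{-1}}{2k^2n^2}\|\hat S-S\|_W^2 .
\end{equation}

\paragraph{The clients' errors add up.}
Let $\Pi$ be the transcript. The parties' pairs of input and coins are independent at the start. Given the earlier messages, each new message is a function of one party's pair, so conditioning on it preserves independence. By induction, $X_1,\dots,X_k$ are independent given $\Pi$. This standard property of protocols is also used in \cite{mcgregor}. Consequently
\[
\EE\|\hat S-S\|_W^2\ge\EE\|S-\EE[S\mid\Pi]\|_W^2=\sum_{i=1}^k\EE\|S_i-\EE[S_i\mid\Pi]\|_W^2 .
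\]

Fix $i$ and a version of the function $\Pi\mapsto\EE[S_i\mid\Pi]$. Consider the mechanism that takes $X_i$, draws the other lists from the prior, runs the protocol, and evaluates this function. If the protocol is $(\epsilon,\delta)$-private, so is this mechanism. Lemma~\ref{lem:rot} and $\ln(n/m)=o(L)$ then bound each summand below by
\[
\Bigl(\kappa\bigl(\tfrac{\ln(n/d)}L\bigr)-o(1)\Bigr)\frac L{\epsilon^2}.
\]
Since $\Delta^{\rm loc}(D)\ge\EE\Delta(D')$, substituting in \eqref{eq:reduce} proves (b).

Finally, let the protocol be a version of PFL that satisfies \eqref{eq:ma}. By Claim~\ref{cl:stable}, joint convexity and data processing, the mechanism above is $\mu$-stable with $\mu=\epsilon/\sqrt{2L}$. Here $\mu\to0$ and $d/m=o(\mu^2)$. Lemma~\ref{lem:kl} therefore bounds each summand below by $(2-o(1))L/\epsilon^2$. Substituting in \eqref{eq:reduce} proves the second half of (a). \qed

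\end{document}
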